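\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\calK}{{\mathcal K}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calD}{{\mathcal D}}
\newcommand{\calU}{{\mathcal U}}
\newcommand{\calW}{{\mathcal W}}
\newcommand{\calJ}{{\mathcal J}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ve}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

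\begin{document}

\title{Mercer Kernels and the Optimal Number of Ridge Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To find out how far the random features of Rahimi and Recht can be improved, we study the best approximation of a kernel on the ball of $\R^d$, $d\ge3$, by positive sums of $m$ products of ridge functions. We first describe the best error for every fixed activation with uniformly distributed directions. We then prove the main result: for kernels generated by arbitrary random ridge features with $r$ derivatives, the worst-case error has the exact order $m^{-1/2-r/(d-1)}$, both in mean square and in the operator norm. In mean square this lies strictly between the order $m^{-1/2-r/d}$ of the best cubature and the order $m^{-1/2-2r/d}$ of the Mercer expansion. Finally, we show that for analytic features an error $\ve$ takes order $\log^{d+1}(1/\ve)$ terms in the worst case, although order $\log^{d}(1/\ve)$ terms suffice if negative coefficients are allowed.
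\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be the unit ball of $\R^d$. A \emph{ridge function} on $B$ has the form $g(\lan w,x\ran)$, where $w\in\Sp^{d-1}$ is its \emph{direction} and $g\in L^2(-1,1)$ is its \emph{profile}. Let $(w_\omega,g_\omega)$ be a random pair on a probability space $(\Omega,P)$. It generates the positive definite kernel
\begin{equation}\label{RF}
k(x,y)=\int_\Omega\phi_\omega(x)\phi_\omega(y)\,dP(\omega),\qquad \phi_\omega(x)=g_\omega(\lan w_\omega,x\ran).
\end{equation}
We call $\phi_\omega$ the \emph{features}. By Bochner's theorem every continuous shift invariant positive definite kernel has this form. So does the covariance of an infinitely wide network with one hidden layer. Rahimi and Recht \cite{Rahimi} replace the integral by an average over $m$ random features, which gives an error of order $m^{-1/2}$; see also \cite{SS}.

Dziedziul, Kryzhevich and Wieczy\'nski \cite{DKW} proposed to treat this as a problem on ridge functions. They introduced the \emph{ridge kernels}
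\begin{equation}\label{RK}
h(x,y)=\sum_{j=1}^m c_j\,g_j(\lan w_j,x\ran)\,g_j(\lan w_j,y\ran),\qquad c_j\ge0,
\end{equation}
in which the profiles may be chosen together with the directions, and they studied the closed span of such products. The condition $c_j\ge0$ guarantees that $h$ is again a reproducing kernel. The cost of the resulting kernel machine is governed by $m$. How large must $m$ be? Does the freedom to choose the profiles help? To state the answers we need the following notation.

\begin{definition}
Let $E_m(k)$ be the distance in $L^2(B\times B)$ from $k$ to the set of kernels \eqref{RK}. We compare it with the distances from $k$ to three other sets:
\begin{enumerate}
\item $E_m^{\pm}(k)$, for the sums \eqref{RK} with arbitrary real $c_j$;
\item $E^{\rm cub}_m(k)$, for the cubature sums $\sum_{j=1}^m c_j\phi_{\omega_j}(x)\phi_{\omega_j}(y)$ with $c_j\ge0$;
\item $E^{\rm rk}_m(k)$, for all kernels of rank at most $m$.
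\end{enumerate}
For $r>0$, the class $\calK^r$ consists of the kernels \eqref{RF}, taken with their representations, for which $\int\|g_\omega\|_{H^r(-1,1)}^2\,dP\le1$. Nothing else is assumed about $P$.
\end{definition}

Clearly $E^{\rm rk}_m\le E^\pm_m\le E_m\le E^{\rm cub}_m$. The first error is attained by the truncated Mercer expansion. The last is a lower bound for every method that only selects and reweights the given features.

Our main results, Theorems \ref{main} and \ref{compare}, give the exact orders of these errors. For $d\ge3$ and $r>0$,
\[
\sup_{\calK^r}E^{\rm cub}_m\asymp m^{-\frac12-\frac rd},\qquad
\sup_{\calK^r}E_m\asymp\sup_{\calK^r}E^\pm_m\asymp m^{-\frac12-\frac r{d-1}},\qquad
\sup_{\calK^r}E^{\rm rk}_m\asymp m^{-\frac12-\frac{2r}d}.
\]
Thus on this class ridge kernels beat every cubature by a power of $m$, and they lose a power of $m$ to the Mercer expansion. The loss occurs for familiar kernels. Theorem \ref{activation} describes $E_m(k)$ for every fixed activation with uniform directions, and Corollary \ref{relu} gives the exact gap for the arc-cosine kernel of \cite{Cho}.

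The second part concerns analytic profiles. On $\calK^r$ positivity of the coefficients costs only a constant, but here it changes the order. By Theorem \ref{analytic}, the number of terms needed for an error $\ve$ has the worst-case order $\log^{d+1}(1/\ve)$, whereas $O(\log^d(1/\ve))$ signed terms always suffice.

Earlier improvements of the rate $m^{-1/2}$ use cubature: quasi-Monte Carlo rules in \cite{Avron}, Gaussian quadrature in \cite{Dao}, and general quadrature measures, including rules for arc-cosine kernels, in the recent paper \cite{CLM}. Tian \cite{Tian} studies cones of ridge products and proves Monte Carlo rates for the associated networks. Bach \cite{Bach2} gives lower bounds for feature expansions in terms of eigenvalues. Bounds of that kind cannot distinguish ridge features from arbitrary ones. We know of no earlier sharp estimate of $E_m$ on these classes.

For functions, rather than kernels, the denominator $d-1$ is known from the work of Petrushev \cite{Petrushev} and Maiorov \cite{Maiorov}. Gaining a factor $m^{-1/2}$ by combining exact moments with a random choice goes back to Bourgain and Lindenstrauss \cite{BL}; see also \cite{SX}. These methods do not give our upper bound, because \eqref{RK} is quadratic in the profiles and has positive coefficients. We use two independent random cubatures, and we cancel the error of each by changing the profiles at the nodes of the other. The use of two samples in this way is borrowed from cross-fitting in statistics \cite{Cher}. Other sources are credited where they are used.

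\section*{\large{Ridge kernels for features of finite smoothness}}

\section{Preliminaries}

Throughout, $d\ge3$. The Lebesgue measure on $B$ and the surface measure $dw$ on $\Sp^{d-1}$ are normalized to have mass one. Norms without a subscript are Hilbert space norms, and $(f\otimes g)(x,y)=f(x)g(y)$. We write $P(f)$ or $Pf$ for $\int f\,dP$. Unless indicated otherwise, $c,C>0$ depend only on $d$ and $r$ and may change from line to line.

Let $V_a\subset L^2(B)$ be the space of polynomials of degree at most $a$ that are orthogonal to all polynomials of lower degree. The component of a kernel in $V_a\otimes V_b$ is called its \emph{$(a,b)$ block}. Let $\calH_a\subset L^2(\Sp^{d-1})$ consist of the restrictions of homogeneous polynomials of degree $a$. Then
\[
\calH_a\subset\calH_{a+2},\qquad N_a:=\dim\calH_a=\binom{a+d-1}{d-1}\asymp(1+a)^{d-1}.
\]
Let $U_a$ be the orthonormal polynomials for the probability density proportional to $(1-t^2)^{(d-1)/2}$ on $[-1,1]$. They are multiples of the Gegenbauer polynomials $C_a^{d/2}$. Put $e_a(w)=U_a(\lan w,\cdot\ran)\in L^2(B)$. If $g=\sum\hat g_aU_a$, then $g(\lan w,\cdot\ran)=\sum\hat g_ae_a(w)$.

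We use the following classical facts. See \cite{Petrushev} for (a) and (b), \cite[Section 7.33]{Szego} for (c), and \cite{Kellogg} for (d).

\begin{theorem}\label{facts}
\begin{enumerate}[(a)]
\item $e_a(w)\in V_a$ and $\lan e_a(w),e_a(w')\ran=N_a^{-1}C_a^{d/2}(\lan w,w'\ran)$.
\item $C_a^{d/2}(\lan w,w'\ran)$ is the reproducing kernel of $\calH_a$, and $C_a^{d/2}(1)=N_a$.
\item $N_a^{-1}|C_a^{d/2}(\cos\theta)|\le C(1+a\sin\theta)^{-d/2}$ for $0\le\theta\le\pi$.
\item A real homogeneous polynomial $p$ of degree $a$ satisfies $\max_B|\nabla p|\le a\max_B|p|$.
\end{enumerate}
\end{theorem}

Let $(p_l)$ be an orthonormal basis of $\calH_a$. By (a) and (b), $\sum p_l^2=N_a$ and $e_a(w)=N_a^{-1/2}\sum p_l(w)v_l$ for an orthonormal system $(v_l)$ in $V_a$. Hence $e_a$ extends to a $V_a$-valued homogeneous polynomial of degree $a$ in $w$. Applying (d) repeatedly to its scalar components gives
\begin{equation}\label{bern}
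\|\partial^\alpha e_a(w)\|\le a^{|\alpha|},\qquad |w|\le1.
\end{equation}
Also, for every signed measure $\mu$ on the sphere,
\begin{equation}\label{block}
\Big\|\int e_a\otimes e_b\,d\mu\Big\|^2=\frac1{N_aN_b}\sum_{p,q}\Big(\int pq\,d\mu\Big)^2,
\end{equation}
where $p$ and $q$ run over orthonormal bases of $\calH_a$ and $\calH_b$. Finally,
\begin{equation}\label{sob}
\sum_a(1+a)^{2r}\hat g_a^2\le C\|g\|^2_{H^r(-1,1)}.
\end{equation}
For even integers $r$ this follows by applying $r/2$ times the symmetric operator $(1-t^2)\partial_t^2-(d+1)t\partial_t$, which has the eigenvalue $-a(a+d)$ on $U_a$. The other $r$ follow by interpolation.

We regard a feature as a function on $\Omega$ and write $\phi=\sum_at_ae_a$. Here $t_a$ is a real function of $\omega$, and $e_a$ stands for $e_a(w_\omega)$. For $J\ge0$ put
\[
\Lambda_J=\{a:2^J\le a+1<2^{J+1}\},\qquad \phi_J=\sum_{a\in\Lambda_J}t_ae_a,\qquad \tau_J^2=\|\phi_J\|^2=\sum_{a\in\Lambda_J}t_a^2 .
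\]

\begin{lemma}\label{reduce}
In proving upper bounds for $E_m$ and $E_m^{\rm cub}$ on $\calK^r$, we may assume that $\Omega$ is finite, that $P$ has full support, and that
\begin{equation}\label{norm}
\sum_J4^{rJ}\tau_J^2\le1\quad\text{everywhere on }\Omega .
\end{equation}
\end{lemma}

\begin{proof}
Let $k\neq0$, and let $s$ be the sum in \eqref{norm}. By \eqref{sob}, $P(s)\le C$. Replace $P$ by $sP/P(s)$ and $\phi$ by $s^{-1/2}\phi$. This divides $k$ by $P(s)$ and gives \eqref{norm}. Now $\|\phi\otimes\phi\|\le1$, so some empirical measure of $M$ independent samples reproduces the kernel within $M^{-1/2}$, and $M$ is arbitrary. The new features are multiples of the old ones.
\end{proof}

\section{Kernels of a fixed activation function}

For $g\in L^2(-1,1)$ and $s\ge0$ define
\[
k_g(x,y)=\int_{\Sp^{d-1}}g(\lan w,x\ran)g(\lan w,y\ran)\,dw,\qquad
T_s(g)=\Big(\sum_{b>s}\frac{\hat g_b^2}{N_b}\Big)^{1/2}.
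\]
The $(a,b)$ block of $k_g$ is $\hat g_a\hat g_b\int e_a\otimes e_b\,dw$. By \eqref{block}, its squared norm is $\hat g_a^2\hat g_b^2/N_{\max(a,b)}$ if $a\equiv b\pmod2$, and zero otherwise.

For $a=0$ the next lemma is a lower bound for ridge approximation of radial functions. Such bounds are due to Oskolkov \cite{Oskolkov} and to Konovalov, Leviatan and Maiorov \cite{KLM}.

\begin{lemma}\label{lower}
Let $h$ have the form \eqref{RK} with real coefficients, and let $N_n\ge2m$. If $b\ge a+2n$ and $b\equiv a\pmod2$, then the $(a,b)$ block of $k_g-h$ has squared norm at least $\hat g_a^2\hat g_b^2/(2N_b)$.
\end{lemma}

\begin{proof}
Put $\gamma=\hat g_a\hat g_b$. The block equals $\int e_a\otimes e_b\,d\mu$, where $\mu-\gamma\,dw$ is supported on $w_1,\dots,w_m$. Let $(f_l)$ be an orthonormal basis of the subspace of $\calH_n$ that vanishes at these points, and let $\kappa=N_n^{-1}\sum f_l^2$. Then $\kappa\in\calH_{2n}$, $\kappa(w_j)=0$, $0\le\kappa\le1$ and $\int\kappa\,dw\ge1/2$. For $p\in\calH_a$ we have $p\kappa\in\calH_b$. With $p,q$ as in \eqref{block}, the Cauchy--Schwarz inequality gives
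\[
|\gamma|N_a\int\kappa\,dw=\Big|\sum_p\int p\,(p\kappa)\,d\mu\Big|
\le\Big(\sum_{p,q}\Big(\int pq\,d\mu\Big)^2\Big)^{1/2}\Big(N_a\int\kappa^2\,dw\Big)^{1/2}.
\]
Since $\kappa^2\le\kappa$, the double sum is at least $\gamma^2N_a/2$. Now use \eqref{block}.
\end{proof}

\begin{theorem}\label{activation}
There are $c,C>0$ depending only on $d$ such that, for every $g\in L^2(-1,1)$ and all sufficiently large $m$,
\[
c_g\,T_{Cm^{1/(d-1)}}(g)\le E^\pm_m(k_g)\le E_m(k_g)\le C_g\,T_{cm^{1/(d-1)}}(g),
\]
where $c_g,C_g>0$ do not depend on $m$.
\end{theorem}

\begin{proof}
Let $g_n=\sum_{a\le n}\hat g_aU_a$. By Carath\'eodory's theorem there is a positive cubature on the sphere with at most $Cn^{d-1}$ nodes that is exact up to degree $2n$. Hence $k_{g_n}$ is a ridge kernel with that many terms. Summing over the blocks gives $\|k_g-k_{g_n}\|^2\le2T_n(g)^2\sum_a\hat g_a^2$, which is the upper bound.

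For the lower bound let $n$ be minimal with $N_n\ge2m$. In each parity class on which $\hat g$ is not identically zero, fix an $a$ with $\hat g_a\ne0$. For large $m$ we have $a\le n$. Sum the estimate of Lemma \ref{lower} over all $b>3n$.
\end{proof}

\begin{corollary}\label{relu}
Let $g(t)=\max(t,0)$, so that $k_g$ is a multiple of the arc-cosine kernel of order one. Then
\[
E_m(k_g)\asymp E_m^\pm(k_g)\asymp m^{-\frac12-\frac3{2(d-1)}},\qquad E_m^{\rm rk}(k_g)\asymp m^{-\frac12-\frac3{d-1}}.
\]
\end{corollary}

\begin{proof}
We have $\hat g_b=0$ for odd $b\ge3$. For even $b\ge2$, Rodrigues' formula and two integrations by parts give $|\hat g_b|\asymp b^{1-d/2}\,b^{-4}\,|C_{b-2}^{d/2+2}(0)|\asymp b^{-2}$. So $T_n(g)^2\asymp n^{-d-2}$, and Theorem \ref{activation} applies.

The kernel $k_g$ is homogeneous of degree one in each variable. Its nonzero eigenvalues are therefore proportional to those of its restriction to the sphere. On spherical harmonics of degree $l\ge2$ these are zero for odd $l$ and of order $l^{-d-2}$ for even $l$ \cite[Appendix D]{Bach1}. The multiplicity has order $l^{d-2}$. Hence $E_m^{\rm rk}(k_g)^2\asymp n^{-d-5}$ when $m\asymp n^{d-1}$.
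\end{proof}

\section{A cubature lemma}

The existence of a measure with properties (i)--(iii) below follows from a theorem of Lau, Wang and Zhou \cite[Theorem 1.2]{LWZ}, which builds on \cite{BSS,AZLO,Reis}. We need (iv) and (v) at the same time. We therefore give a full proof, using their partial colouring scheme and their matrix potential.

\begin{lemma}\label{cubature}
There is an absolute constant $K$ with the following property. Let $P$ be a probability measure with full support on a finite set $\Omega$. Let $\calU,\calW\subset\R^\Omega$ be subspaces of dimension at most $D$ that contain the constants. Let $h_1,\dots,h_D$ be functions on $\Omega$ with values in Hilbert spaces. Then there is a random probability measure $Q$ on $\Omega$ that always satisfies
\begin{enumerate}[(i)]
\item $Q$ has at most $KD$ atoms;
\item $Q(f)=P(f)$ for $f\in\calU$;
\item $Q(f^2)\ge\frac12P(f^2)$ for $f\in\calW$;
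\item $\sum_\nu\|(Q-P)h_\nu\|^4\le D^{-2}\sum_\nu(P\|h_\nu\|^2)^2$,
\end{enumerate}
and such that every function $F$ on $\Omega$ with values in a Hilbert space satisfies
\begin{enumerate}
\item[(v)] $\mathbb E\|(Q-P)F\|^2\le D^{-1}P\|F\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first fix $F\ne0$ and find a deterministic $Q$ satisfying (i)--(v) for this $F$. We may assume that some $h_\nu\ne0$. Put $h_0=F$ and rescale so that
\[
(P\|h_0\|^2)^2=\sum_{\nu\ge1}(P\|h_\nu\|^2)^2=\tfrac12 .
\]
Until Step 4, the index $\nu$ runs from $0$ to $D$. Put $K_0=3+7\cdot48^2$ and $K=256K_0^2$.

\textbf{Step 1. A potential.} Let $x=(x_i)_{i=1}^M$ be a probability measure on $\Omega$ with $M>KD$ atoms. Assume that $x$ agrees with $P$ on $\calU$ and on all the functions $\|h_\nu\|^2$, and that $x(f^2)>0$ for nonzero $f\in\calW$. Take a basis $(f_l)$ of $\calW$ that is orthonormal for $x$, and put $v_i=\sqrt{x_i}\,(f_l(i))_l$. Then $\sum v_iv_i^\top=\mathrm{Id}$. For $y\in\R^M$ define
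\[
z_\nu(y)=\sum_iy_ix_ih_\nu(i),\qquad A(y)=-\sum_iy_iv_iv_i^\top,
\]
\[
\Phi_1(y)=\Big(M^{-2}+\sum_\nu\|z_\nu(y)\|^4\Big)^{1/2},\qquad
\Psi(y)=\min_{u>\lambda_{\max}(A(y))}\Big\{u+\frac1M\tr(u-A(y))^{-1}\Big\}.
\]
The function $\Phi_1$ is smooth and convex, and
\[
\partial_i^2\Phi_1\le6x_i^2\,\Phi_1^{-1}\sum_\nu\|z_\nu\|^2\|h_\nu(i)\|^2 .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
\Big(\sum_i(\partial_i^2\Phi_1)^{1/2}\Big)^2\le6\,\Phi_1^{-1}\sum_\nu\|z_\nu\|^2P\|h_\nu\|^2\le6 .
\]
The function $\Psi$ is convex, being a partial minimum of a jointly convex function. The minimizer $u$ is the unique solution of $\tr R^2=M$, where $R=(u-A(y))^{-1}$. So $\Psi$ is smooth by the implicit function theorem. Freezing $u$ gives a majorant of $\Psi$ that touches it at $y$. Therefore $\partial_i^2\Psi\le2M^{-1}(v_i^\top Rv_i)(v_i^\top R^2v_i)$, and
\[
\Big(\sum_i(\partial_i^2\Psi)^{1/2}\Big)^2\le\frac2M\,\tr R\,\tr R^2=2\tr R\le2\sqrt{DM}.
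\]
Moreover, $\Psi(0)\le2\sqrt{D/M}$. Thus the convex function $\Phi=\Phi_1+\Psi/\sqrt{DM}$ satisfies
\begin{equation}\label{pot}
\Phi(0)\le\frac3M,\qquad \sum_i(\partial_i^2\Phi)^{1/2}\le\sqrt6+\sqrt2<4 .
\end{equation}

\textbf{Step 2. Removing a quarter of the atoms.} Let $Y\subset\R^M$ be the subspace defined by $\sum y_i=0$ and by $\sum y_ix_if(i)=0$ for $f\in\calU$ and for $f=\|h_\nu\|^2$. Its codimension is at most $2D+2\le M/12$. Put $\gamma=7\cdot48^2/M^2$, and let $y$ maximize $\gamma|y|^2-\Phi(y)$ on $Y\cap[-1,1]^M$.

Suppose that $|y_i|<1$ for at least $M/4$ indices. By \eqref{pot}, fewer than $M/12$ indices have $\partial_i^2\Phi(y)>(48/M)^2$. Consider the vectors of $Y$ supported on the indices with $|y_i|<1$ and $\partial_i^2\Phi(y)\le(48/M)^2$. They form a space of dimension at least $M/12$. The Hessian of $\Phi$ is positive semidefinite, so its trace on this space is at most $48^2/M$. The Hessian of $\gamma|y|^2$ has trace at least $\gamma M/6>48^2/M$ there. This contradicts maximality.

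Hence fewer than $M/4$ indices have $|y_i|<1$. Since $\sum y_i=0$, at least $M/4$ indices have $y_i=-1$. The probability measure $x_i'=(1+y_i)x_i$ thus has at most $3M/4$ atoms. It agrees with $P$ on $\calU$ and on all $\|h_\nu\|^2$.

By maximality, $\Phi(y)\le\Phi(0)+\gamma M\le K_0/M$. The quadratic form of $A(y)$ vanishes on the constant function, so $\Psi(y)\ge\lambda_{\max}(A(y))\ge0$. Both terms of $\Phi(y)$ are therefore at most $K_0/M$, which gives
\[
\Big(\sum_\nu\|(x'-x)h_\nu\|^4\Big)^{1/4}\le\sqrt{K_0/M},\qquad
x'(f^2)\ge\big(1-K_0\sqrt{D/M}\big)\,x(f^2)\quad(f\in\calW).
\]

\textbf{Step 3. Iteration.} Start from $x=P$ and repeat Step 2 while $M>KD$. Call the final measure $Q$. The values of $M^{-1/2}$ that occur have sum at most $8(KD)^{-1/2}=(2K_0)^{-1}D^{-1/2}$. This proves (i)--(iii). It also gives $\sum_{\nu\ge0}\|(Q-P)h_\nu\|^4\le D^{-2}/16$, and hence (iv) and (v) for the given $F$.

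\textbf{Step 4. One law for all $F$.} The probability measures satisfying (i)--(iv) form a compact set that does not depend on $F$. We have $\|(Q-P)F\|^2=\tr(S_Q\Gamma)$, where $S_Q=(Q-P)(Q-P)^\top$ and $\Gamma$ is the Gram matrix of the values of $F$. The Gram matrices with $P\|F\|^2=1$ form a compact convex set. By Step 3 and the minimax theorem, some convex combination $S$ of the matrices $S_Q$ satisfies $\tr(S\Gamma)\le D^{-1}$ for all such $\Gamma$. This combination is the law of $Q$.
\end{proof}

\section{The optimal order for ridge kernels}

\begin{theorem}\label{main}
Let $d\ge3$ and $r>0$. Then for all $m\ge1$
\[
c\,m^{-\frac12-\frac r{d-1}}\le\sup_{k\in\calK^r}E_m^\pm(k)\le\sup_{k\in\calK^r}E_m(k)\le C\,m^{-\frac12-\frac r{d-1}}.
\]
The same holds if the error is measured in the norm of integral operators on $L^2(B)$.
\end{theorem}

The operator norm is at most the $L^2$ norm. So we prove the lower bound in the former and the upper bound in the latter. By monotonicity it suffices to consider large $m$.

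\begin{proof}[Proof of the lower bound]
Let $n$ be minimal with $N_n\ge2m$, and let $\nu=8\pi n$ and $f(t)=\cos\nu t$. The zeros of $f$ in $[-\frac12,\frac12]$ determine $4n-1$ non-overlapping pairs of adjacent intervals, each interval of length $1/(8n)$. A polynomial $p$ of degree less than $2n$ does not change sign on at least $2n$ of these pairs. Each such pair contains an interval on which $pf\le0$. Hence $\int_{-1/2}^{1/2}(f-p)^2\,dt\ge1/8$, and so $\sum_{b\ge2n}\hat f_b^2\ge c$. By Taylor's formula, $\sum_{b>4\nu}\hat f_b^2\to0$ as $n\to\infty$.

Put $g=1+\nu^{-r}f$. This function is even, $\|g\|_{H^r}\le C$, and $\hat g_0\ge1/2$ for large $n$. Let $h$ be any signed sum \eqref{RK}. Apply the operator $k_g-h$ to the constant $1$ and use Lemma \ref{lower} with $a=0$:
\[
\|k_g-h\|_{\rm op}^2\ge\frac18\,\nu^{-2r}\sum_{2n\le b\le4\nu}\frac{\hat f_b^2}{N_b}\ge c\,n^{-2r-(d-1)}.
\]
A fixed multiple of $k_g$ lies in $\calK^r$, and $n^{d-1}\asymp m$.
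\end{proof}

\begin{proof}[Proof of the upper bound]
Make the assumptions of Lemma \ref{reduce}. Fix an integer $L\ge1$ and let $D=C_12^{L(d-1)}$, where $C_1=C_1(d,r)$ is a large integer. It suffices to construct a ridge kernel $h$ with at most $2KD$ terms such that
\begin{equation}\label{goal}
\|k-h\|\le CD^{-1/2}2^{-rL}.
\end{equation}

\textbf{Step 1. Splitting the product.} Put $\calJ=\{J\in\Z:L/2<J\le L\}$ and
\[
\psi=\sum_{I\le L/2}\phi_I,\qquad X_J=\sum_{I\le L-J}\phi_I,\qquad Y_J=\phi-X_J\qquad(J\in\calJ).
\]
Then
\begin{equation}\label{split}
\phi\otimes\phi=\psi\otimes\psi+\sum_{J\in\calJ}(X_J\otimes\phi_J+\phi_J\otimes X_J)+Z,
\end{equation}
where $Z$ is a sum of distinct terms $\phi_I\otimes\phi_J$ with $I+J>L$. By \eqref{norm}, $\|Z\|\le2^{-rL}$ everywhere. The first term of \eqref{split} will be integrated exactly, and the last will be handled by randomness. The error in the middle terms will be cancelled by changing the profiles.

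\textbf{Step 2. The spaces.} Divide each facet of $[-1,1]^d$ into $2^{j(d-1)}$ equal cubes and project them radially to the sphere, assigning boundary points consistently. We get nested partitions $\calD_j$ into $2d\,2^{j(d-1)}$ cells. Each cell has diameter at most $C2^{-j}$ and measure at least $c2^{-j(d-1)}$. For a cell $\Delta$, let $1_\Delta$ be the indicator of $\{\omega:w_\omega\in\Delta\}$.

Put $\eta=\frac1{2(d-1)}$ and fix an integer $q>r/\eta$. For $J\in\calJ$ and $0\le I\le L-J$ let
\[
j(I,J)=J+\lfloor\eta(L-I-J)\rfloor,\qquad\text{so that}\quad J\le j(I,J)\le L-I .
\]
With $p$ ranging over polynomials in $d$ variables, define
\[
\calW_J=\spa\{t_a\,1_\Delta\,p(w):\ 0\le I\le L-J,\ a\in\Lambda_I,\ \Delta\in\calD_{j(I,J)},\ \deg p<q\}\subset\R^\Omega .
\]
This space is the direct sum of the spaces $\calW_{J,\Delta}=1_\Delta\calW_J$ over $\Delta\in\calD_J$, and
\begin{equation}\label{localdim}
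\dim\calW_{J,\Delta}\le C\sum_{I\le L-J}2^I\,2^{(L-I-J)/2}\le C2^{L-J}.
\end{equation}
Let $\calW$ be spanned by the constants and all the $\calW_J$. The partitions are nested and $j(I,J)\le L-I$. Since $d\ge3$,
\[
\dim\calW\le C\sum_{I\ge0}2^I\,2^{(L-I)(d-1)}\le D .
\]
Let $\calU$ be spanned by the constants and the scalar components of $\psi\otimes\psi$. These components are combinations of functions $t_at_b\,p(w)$ with $a,b<2^{L/2+1}$ and $p\in\calH_{a+b}$. Hence $\dim\calU\le C2^{L(d+1)/2}\le D$, again because $d\ge3$.

For $J\in\calJ$ and $\Delta\in\calD_J$, take a basis $(f_l)$ of $\calW_{J,\Delta}$ that is orthonormal for $P$. Define the vector-valued function
\[
h_{J,\Delta}=\gamma_J^{1/2}\,(t_bf_l)_{b\in\Lambda_J,\,l},\qquad\gamma_J=2^{r(J-L/2)} .
\]
There are at most $D$ such functions. By \eqref{norm} and \eqref{localdim}, $P\|h_{J,\Delta}\|^2\le C\gamma_J4^{-rJ}2^{L-J}$. Since $2^{J(d-1)}4^{L-J}\le2^{L(d-1)}$, we obtain
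\begin{equation}\label{hsum}
\sum_{J,\Delta}(P\|h_{J,\Delta}\|^2)^2\le CD\sum_{J>L/2}\gamma_J^2\,16^{-rJ}\le CD\,4^{-rL}.
\end{equation}

\textbf{Step 3. The approximant.} Apply Lemma \ref{cubature} to these data, and let $Q,Q'$ be two independent copies of the resulting measure. By (iii), $Q'$ defines an inner product on $\calW$. So for $J\in\calJ$ and $b\in\Lambda_J$ there is a unique $\delta_b\in\calW_J$ with
\begin{equation}\label{corr}
Q'(\delta_bf)=(P-Q)(t_bf)\qquad\text{for all }f\in\calW_J .
\end{equation}
Put $\delta^J=\sum_{b\in\Lambda_J}\delta_be_b$ and $\delta=\sum_{J\in\calJ}\delta^J$. Define $\tilde\delta$ in the same way with $Q$ and $Q'$ interchanged. At each $\omega$, both $\phi+\delta$ and $\phi+\tilde\delta$ are ridge functions with direction $w_\omega$. Hence
\[
h=\tfrac12\,Q'\big((\phi+\delta)\otimes(\phi+\delta)\big)+\tfrac12\,Q\big((\phi+\tilde\delta)\otimes(\phi+\tilde\delta)\big)
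\]
is a ridge kernel with at most $2KD$ terms. The error $2(h-k)$ is the sum of
\[
\mathcal E_1=(Q-P)(\phi\otimes\phi)+Q'(\phi\otimes\delta+\delta\otimes\phi),\qquad \mathcal E_2=Q'(\delta\otimes\delta),
\]
and of the same two terms with $Q$ and $Q'$ interchanged. We show that $\mathbb E\|\mathcal E_1\|$ and $\|\mathcal E_2\|$ are at most $CD^{-1/2}2^{-rL}$. Then some realization satisfies \eqref{goal}.

\textbf{Step 4. The linear term.} Let $\Pi_J:\R^\Omega\to\calW_J$ be the orthogonal projection for $Q'$. On vector-valued functions it acts componentwise. It commutes with multiplication by $1_\Delta$ for $\Delta\in\calD_J$, and (iii) gives
\begin{equation}\label{proj}
P\|\Pi_JF\|^2\le2\,Q'\|F\|^2 .
\end{equation}
By \eqref{corr}, $Q'(\delta_bF)=(P-Q)(t_b\Pi_JF)$ for $b\in\Lambda_J$ and every $F$. Taking $F=\phi\otimes e_b$ and summing over $b$, we get $Q'(\phi\otimes\delta^J)=(P-Q)(X_J\otimes\phi_J+R_J)$, where
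\[
R_J=\sum_{b\in\Lambda_J}t_b\big[(\Pi_J-\mathrm{Id})(X_J\otimes e_b)+\Pi_J(Y_J\otimes e_b)\big].
\]
Let $R=\sum_{J\in\calJ}R_J$, and let $R^\top$ be obtained from $R$ by interchanging $x$ and $y$. From \eqref{split} and (ii),
\begin{equation}\label{E1}
\mathcal E_1=(Q-P)(Z-R-R^\top).
\end{equation}

We now estimate $P\|R\|^2$. Fix $J\in\calJ$. In each $\Delta\in\calD_J$ choose a point $w_\Delta$, and put $z=2^J(w-w_\Delta)$ on $\Delta$. Then $|z|\le C$. For $b\in\Lambda_J$, Taylor's formula and \eqref{bern} give a finite expansion
\[
e_b=\sum_{\alpha\in\Z_+^d}z^\alpha v_{b,\alpha},\qquad v_{b,\alpha}\in V_b,\qquad\|v_{b,\alpha}\|\le\frac{2^{|\alpha|}}{\alpha!},
\]
in which $v_{b,\alpha}$ is constant on each cell of $\calD_J$. These factors can be taken out of $\Pi_J$, so
\[
R_J=\sum_\alpha F_\alpha\otimes\sum_{b\in\Lambda_J}t_bv_{b,\alpha},\qquad F_\alpha=(\Pi_J-\mathrm{Id})(z^\alpha X_J)+\Pi_J(z^\alpha Y_J).
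\]
The spaces $V_b$ are orthogonal and $\tau_J\le2^{-rJ}$. Hence, pointwise on $\Omega$,
\begin{equation}\label{RJ}
\|R_J\|\le2^{-rJ}\sum_\alpha\frac{2^{|\alpha|}}{\alpha!}\,\|F_\alpha\| .
\end{equation}

Let $a\in\Lambda_I$ with $I\le L-J$, so that $I<J$. By \eqref{bern}, the derivatives of order $q$ of $w\mapsto z^\alpha e_a(w)$ are bounded by $C^{1+|\alpha|}2^{qJ}$ on the convex hull of each cell of $\calD_J$. On each cell of $\calD_{j(I,J)}$ this map is therefore within $C^{1+|\alpha|}2^{-q\eta(L-I-J)}$ of a $V_a$-valued polynomial of degree less than $q$. Multiply by $t_a$ and sum over $a$. We find that $z^\alpha X_J$ is the sum of a function with components in $\calW_J$ and a remainder of squared norm at most
\[
C^{1+|\alpha|}\sum_{I\le L-J}4^{-q\eta(L-I-J)}\tau_I^2 .
\]
The first summand is annihilated by $\Pi_J-\mathrm{Id}$. Also $\|z^\alpha Y_J\|^2\le C^{|\alpha|}\sum_{I>L-J}\tau_I^2$. Thus \eqref{proj} gives
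\[
P\|F_\alpha\|^2\le C^{1+|\alpha|}\sum_{I\ge0}4^{-q\eta(L-I-J)_+}\,(P+Q')(\tau_I^2).
\]
Insert this in \eqref{RJ}, using Minkowski's inequality and $\sum_\alpha C^{|\alpha|}/\alpha!<\infty$. The functions $R_J$ take values in mutually orthogonal subspaces, and $q\eta>r>0$. Therefore
\[
P\|R\|^2\le C\sum_I(P+Q')(\tau_I^2)\sum_{J\in\Z}4^{-rJ-q\eta(L-I-J)_+}
\le C\sum_I4^{-r(L-I)}(P+Q')(\tau_I^2)\le C4^{-rL},
\]
where the last step is \eqref{norm}. The function $R$ depends on $Q'$ but not on $Q$. We may thus apply (v) to \eqref{E1} conditionally on $Q'$, which gives $\mathbb E\|\mathcal E_1\|^2\le CD^{-1}4^{-rL}$.

\textbf{Step 5. The quadratic term.} For $J\in\calJ$ and $\Delta\in\calD_J$ put $s_{J,\Delta}=Q'(1_\Delta\|\delta^J\|^2)$. Take $f=1_\Delta\delta_b$ in \eqref{corr} and expand it in the basis $(f_l)$ of $\calW_{J,\Delta}$. By the Cauchy--Schwarz inequality and (iii),
\[
Q'(1_\Delta\delta_b^2)\le\big(2Q'(1_\Delta\delta_b^2)\big)^{1/2}\Big(\sum_l|(P-Q)(t_bf_l)|^2\Big)^{1/2}.
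\]
Solving for $Q'(1_\Delta\delta_b^2)$ and summing over $b\in\Lambda_J$, we get
\begin{equation}\label{sJ}
s_{J,\Delta}\le2\gamma_J^{-1}\|(Q-P)h_{J,\Delta}\|^2 .
\end{equation}

The norm of $\mathcal E_2$ equals the norm in $L^2(Q'\times Q')$ of
\[
\lan\delta(\omega),\delta(\omega')\ran=\sum_{J\in\calJ}\lan\delta^J(\omega),\delta^J(\omega')\ran .
\]
For $\Delta,\Delta'\in\calD_J$, let $\beta_{\Delta\Delta'}$ be the supremum of $(1+2^J\sin\theta)^{-d}$ over the angles $\theta$ between points of $\Delta$ and of $\Delta'$. If $w_\omega\in\Delta$ and $w_{\omega'}\in\Delta'$, then Theorem \ref{facts}(a),(c) gives
\[
\lan\delta^J(\omega),\delta^J(\omega')\ran^2\le C\beta_{\Delta\Delta'}\,\|\delta^J(\omega)\|^2\,\|\delta^J(\omega')\|^2 .
\]
For $i\ge0$, at most $C2^{i(d-1)}$ cells lie within distance $2^{i-J}$ of $\Delta\cup(-\Delta)$. So the row sums of the symmetric matrix $(\beta_{\Delta\Delta'})$ are at most $C\sum_i2^{i(d-1)-id}\le C$, and so is its operator norm. Consequently
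\[
\|\mathcal E_2\|\le C\sum_{J\in\calJ}\Big(\sum_{\Delta\in\calD_J}s_{J,\Delta}^2\Big)^{1/2}
\le C\Big(\sum_{J\in\calJ}\gamma_J^{-2}\Big)^{1/2}\Big(\sum_{J,\Delta}\|(Q-P)h_{J,\Delta}\|^4\Big)^{1/2},
\]
by \eqref{sJ}. The sum of the $\gamma_J^{-2}$ is bounded. By (iv) and \eqref{hsum}, the last factor is at most $CD^{-1/2}2^{-rL}$. This proves \eqref{goal}.
\end{proof}

\section{Comparison with cubature and Mercer expansions}

The next theorem shows that the change of profiles in Step 3 cannot be avoided. Its second assertion is a standard eigenvalue estimate, included for comparison.

\begin{theorem}\label{compare}
Let $d\ge3$ and $r>0$. Then
\[
\sup_{k\in\calK^r}E_m^{\rm cub}(k)\asymp m^{-\frac12-\frac rd},\qquad
\sup_{k\in\calK^r}E_m^{\rm rk}(k)\asymp m^{-\frac12-\frac{2r}d}.
\]
The first relation remains true if the cubature weights may be negative.
\end{theorem}

\begin{proof}
Make the assumptions of Lemma \ref{reduce}. Let $\calU$ be spanned by the constants and the components of $\phi_I\otimes\phi_J$ for $I\le J$ and $2I+dJ\le L$. Each such pair contributes at most $C2^{I+dJ}$ dimensions, so $\dim\calU\le C2^L$. All other pairs $I\le J$ have $I+J>L/d$. Hence the remaining part of $\phi\otimes\phi$ has norm at most $2^{-rL/d}$. By Lemma \ref{cubature}(i),(ii),(v), some cubature with $C2^L$ nodes has error at most $C2^{-L/2-rL/d}$.

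Next let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $k\in\calK^r$. Project the features to the polynomials of degree at most $n$, where $n\asymp m^{1/d}$ is chosen so that this space has dimension at most $m/2$. By \eqref{sob}, $\sum_{j>m/2}\lambda_j\le Cm^{-2r/d}$. Therefore
\[
E_m^{\rm rk}(k)^2=\sum_{j>m}\lambda_j^2\le\frac2m\Big(\sum_{j>m/2}\lambda_j\Big)^2\le Cm^{-1-4r/d}.
\]

For the lower bounds take distinct $\xi_1,\dots,\xi_{2m}\in\pi\sqrt d\,\{1,2,\dots\}^d$ with $|\xi_j|\le Cm^{1/d}$. The functions $1$ and $\chi_j=\cos\lan\xi_j,\cdot\ran$ are orthogonal on the cube $[-d^{-1/2},d^{-1/2}]^d\subset B$. We restrict all kernels to this cube. Put $\ve=m^{-r/d}$, and let $P$ be uniform on $\{1,\dots,2m\}$. Each of the families $1+\ve\chi_j$ and $\ve\chi_j$ generates a kernel that lies in $\calK^r$ up to a fixed factor.

In the first kernel, $1\otimes\chi_j$ has the coefficient $\ve/(2m)$. A cubature with $m$ nodes omits at least $m$ indices $j$, so its error is at least $c\ve m^{-1/2}$. The second kernel has $2m$ equal eigenvalues of order $\ve^2/m$. So its distance from the kernels of rank $m$ is at least $c\ve^2m^{-1/2}$.
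\end{proof}

For the corresponding class of shift invariant kernels, the case considered in \cite{Rahimi}, cosine features already reach the Mercer order. Without the positivity condition this rate is known from \cite{SX2}.

\begin{proposition}
Let $k(x,y)=\int\cos\lan\xi,x-y\ran\,d\mu(\xi)$, where $\mu\ge0$ and $\int(1+|\xi|)^{2r}d\mu=1$. Then $E_m(k)\le Cm^{-1/2-2r/d}$.
\end{proposition}

\begin{proof}
Put $P=(1+|\xi|)^{2r}\mu$ and $F_\xi=(1+|\xi|)^{-2r}\cos\lan\xi,x-y\ran$. As in Lemma \ref{reduce}, we may assume that $P$ has finite support. If $|\xi|\le n/12$, let $p_\xi$ be the Taylor polynomial of $F_\xi$ of degree $n$ in $x-y$. Otherwise let $p_\xi=0$. Then $|F_\xi-p_\xi|\le Cn^{-2r}$ on $B\times B$. Apply Lemma \ref{cubature} with $\calU$ spanned by the constants and the $O(n^d)$ coefficients of $p_\xi$. We obtain a positive sum of $O(n^d)$ functions $F_\xi$ with error at most $Cn^{-d/2-2r}$. Each $F_\xi$ is a ridge kernel with two terms.
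\end{proof}

\section*{\large{Ridge kernels for analytic features}}

\section{Polynomial kernels with many directions}

A polynomial kernel of degree $O(n)$ has rank $O(n^d)$. We construct one that needs $n^{d+1}$ different directions, even for approximate representation. Two known ideas enter. Nonnegative polynomials vanishing on a grid are used to force the atoms of a measure, as in \cite{diDio}. A complete bipartite pattern is used to force many positive terms, as for completely positive matrices \cite{DJL}. In this section $C$ depends only on $d$.

For $0\le i,j<n$ put
\[
S_i=\Big\{\frac{i+ns}{n^2}:s=0,\dots,n-1\Big\},\qquad G_{ij}=S_i\times S_j\times S_0^{d-3}\subset[0,1)^{d-1}.
\]
The grids $G_{ij}$ are disjoint. Together they have $n^{d+1}$ points, with mutual distances at least $n^{-2}$. The map $u(w)=d\,(w_1^2,\dots,w_{d-1}^2)$ sends the sphere into $[0,d]^{d-1}$, and its image contains $[0,1]^{d-1}$. For each grid point $v$ choose a direction $w^v$ with $u(w^v)=v$. The numbers
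\[
a_i=2dn+2i,\qquad b_j=2dn+2n+2j
\]
are distinct even integers in $[2dn,4dn)$. Define
\[
k_n=n^{-d-1}\sum_{i,j}\sum_{v\in G_{ij}}\big(e_{a_i}(w^v)+e_{b_j}(w^v)\big)\otimes\big(e_{a_i}(w^v)+e_{b_j}(w^v)\big).
\]

\begin{lemma}\label{rigid}
If a ridge kernel $h$ uses fewer than $n^{d+1}$ different directions, then $\|k_n-h\|\ge C^{-n}$.
\end{lemma}

\begin{proof}
Write $h=\sum_l\varphi_l\otimes\varphi_l$ with ridge functions $\varphi_l$, and let $u^l$ be the image under $u$ of the direction of $\varphi_l$. We may assume that $\ve=\|k_n-h\|\le1$. By counting, there are $i,j$ and $v\in G_{ij}$ such that $|u^l-v|\ge1/(2n^2)$ for all $l$.

\textbf{Step 1. Test polynomials.} Let $\pi_i(t)=\prod_{s\in S_i}(t-s)$. For real $t$, the $(s+1)$-st nearest point of $S_i$ is at distance at least $s/(2n)$ from $t$. So the product of the distances from $t$ to all points of $S_i$ except a nearest one is at least $(n-1)!/(2n)^{n-1}\ge(2e)^{-n}$. In particular, $|\pi_i(t)|\ge(2e)^{-n}\dist(t,S_i)$. Put
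\[
F_1(u)=\pi_i(u_1)^2,\qquad F_2(u)=\pi_j(u_2)^2+\sum_{s=3}^{d-1}\pi_0(u_s)^2 .
\]
Then $\dist(u,G_{ij})\le C^n(F_1(u)^{1/2}+F_2(u)^{1/2})$.

Let $\ell$ be the tensor product Lagrange polynomial that equals $1$ at $v$ and $0$ on the rest of $G_{ij}$. The product estimate above bounds its denominators from below. Hence $|\ell|+|\nabla\ell|\le C^n$ on $[0,d]^{d-1}$. It follows that $|\ell(u^l)|\le C^n\dist(u^l,G_{ij})$. Indeed, either $\ell$ vanishes at a point of $G_{ij}$ nearest to $u^l$, or that point is $v$ and the distance is at least $1/(2n^2)$. Thus
\begin{equation}\label{ell}
|\ell(u^l)|\le C^n\big(F_1(u^l)^{1/2}+F_2(u^l)^{1/2}\big).
\end{equation}

\textbf{Step 2. Three blocks.} Let $a,b\in[2dn,4dn)$ be even, and let $F$ be one of $1,F_1,F_2,\ell$. Then $F\circ u$ is an even polynomial of degree at most $2dn$. So $F\circ u\in\calH_a$, and $1\in\calH_b$. By \eqref{block}, every signed measure $\mu$ satisfies
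\[
\Big|\int F\circ u\,d\mu\Big|\le C^n\Big\|\int e_a\otimes e_b\,d\mu\Big\| .
\]
Let $\alpha_l$ and $\beta_l$ be the coefficients of $U_{a_i}$ and $U_{b_j}$ in the profile of $\varphi_l$. The polynomial $F_1$ vanishes at all grid points that contribute to the $(a_i,a_i)$ block of $k_n$. The same holds for $F_2$ and the $(b_j,b_j)$ block. Applying the last inequality to these two blocks of $k_n-h$ gives
\[
\sum_l\alpha_l^2F_1(u^l)+\sum_l\beta_l^2F_2(u^l)\le C^n\ve,\qquad\sum_l(\alpha_l^2+\beta_l^2)\le C^n .
\]
By \eqref{ell} and the Cauchy--Schwarz inequality, $|\sum_l\alpha_l\beta_l\,\ell(u^l)|\le C^n\sqrt\ve$. On the other hand, the $(a_i,b_j)$ block gives
\[
\Big|\sum_l\alpha_l\beta_l\,\ell(u^l)-n^{-d-1}\Big|\le C^n\ve .
\]
Hence $n^{-d-1}\le C^n\sqrt\ve$, which proves the lemma.
\end{proof}

\section{The cost of positive coefficients}

For $\varrho>1$, let $\calA_\varrho$ be the class of kernels \eqref{RF} whose profiles extend to holomorphic functions bounded by $1$ in the disc $|z|<\varrho$. In this section the constants depend on $d$ and $\varrho$.

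\begin{theorem}\label{analytic}
Let $d\ge3$ and $\varrho>1$.
\begin{enumerate}[(a)]
\item Every $k\in\calA_\varrho$ satisfies
\[
E_m(k)\le C\exp(-cm^{1/(d+1)}),\qquad E_m^\pm(k)\le C\exp(-cm^{1/d}).
\]
\item There is a kernel $k\in\calA_\varrho$ such that $E_m(k)\ge\exp(-Cm^{1/(d+1)})$ for all $m\ge1$.
\end{enumerate}
Both statements also hold for the uniform norm on $B\times B$.
\end{theorem}

\begin{proof}
We prove (a) in the uniform norm and (b) in the $L^2$ norm.

(a) Replace each profile by its Taylor polynomial $\sum_{a\le n}s_a(\omega)t^a$. This changes $k$ by at most $C\varrho^{-n}$. The new kernel is the mean of
\[
\sum_{a,b\le n}s_as_b\,\lan w,x\ran^a\lan w,y\ran^b .
\]
These functions of $(x,y)$ lie in a space of dimension at most $\sum_{a,b\le n}N_{a+b}\le Cn^{d+1}$. In finite dimension, the mean of a random vector lies in the convex hull of its values. By Carath\'eodory's theorem, the new kernel is a ridge kernel with at most $Cn^{d+1}$ terms.

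For the signed bound, choose interpolation nodes $w_1,\dots,w_M$ and cardinal functions $\ell_1,\dots,\ell_M$ for the polynomials of degree at most $2n$ on the sphere. Here $M\le Cn^{d-1}$. The new kernel equals
\[
\sum_{i=1}^M\sum_{a,b\le n}P\big(s_as_b\,\ell_i(w)\big)\,\lan w_i,x\ran^a\lan w_i,y\ran^b .
\]
Diagonalizing the $M$ symmetric coefficient matrices gives at most $M(n+1)\le Cn^d$ signed terms.

(b) We have $|U_a(z)|\le C^{a+1}$ for $|z|<\varrho$. So for a small fixed $\theta>0$, all the profiles $\theta^n(U_{a_i}+U_{b_j})$ are bounded by $1$ in that disc. Hence
\[
k=\sum_{n=2,4,8,\dots}n^{-1}\theta^{2n}k_n\in\calA_\varrho .
\]
Given $m$, take the least $n$ in this sum with $n^{d+1}>m$. Then $n\le2m^{1/(d+1)}$. Project in both variables to $\bigoplus_{2dn\le a<4dn}V_a$. This projection does not increase the $L^2$ norm, and it sends $k$ to $n^{-1}\theta^{2n}k_n$. It sends a ridge kernel to a ridge kernel with the same directions. By Lemma \ref{rigid}, $E_m(k)\ge n^{-1}\theta^{2n}C^{-n}$.
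\end{proof}

\section{Discussion}

The paper \cite{DKW} pays special attention to ridge kernels with one activation, $g_j(t)=\sigma(t+b_j)$. Our lower bounds for $E_m$ hold for every continuous $\sigma$, with weights $w_j$ of any length. The upper bounds for $E_m$ are attained with a single, artificial $\sigma$. Following Maiorov and Pinkus \cite{MP}, place a dense sequence of $C[-1,1]$ on disjoint intervals of the line and extend continuously. We do not claim that a standard activation attains them.

Some questions remain open. The upper bound in Theorem \ref{main} uses $d\ge3$ in the dimension counts of Step 2, and we do not determine the order for $d=2$. For finite smoothness we do not determine the order in the uniform norm. The constants depend on $d$, and we make no claim about the time needed to compute the approximants. Finally, the theorems concern the accuracy of the kernel itself. A particular regression problem may need fewer features.

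\begin{thebibliography}{99}

\bibitem{AZLO} Z. Allen-Zhu, Z. Liao, L. Orecchia, \emph{Spectral sparsification and regret minimization beyond matrix multiplicative updates}, Proc. STOC 2015.

\bibitem{Avron} H. Avron, V. Sindhwani, J. Yang, M. W. Mahoney, \emph{Quasi-Monte Carlo feature maps for shift-invariant kernels}, J. Mach. Learn. Res. 17 (2016).

\bibitem{Bach1} F. Bach, \emph{Breaking the curse of dimensionality with convex neural networks}, J. Mach. Learn. Res. 18 (2017), no. 19.

\bibitem{Bach2} F. Bach, \emph{On the equivalence between kernel quadrature rules and random feature expansions}, J. Mach. Learn. Res. 18 (2017), no. 21.

\bibitem{BSS} J. Batson, D. A. Spielman, N. Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput. 41 (2012).

\bibitem{BL} J. Bourgain, J. Lindenstrauss, \emph{Distribution of points on spheres and approximation by zonotopes}, Israel J. Math. 64 (1988).

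\bibitem{Cher} V. Chernozhukov et al., \emph{Double/debiased machine learning for treatment and structural parameters}, Econom. J. 21 (2018).

\bibitem{Cho} Y. Cho, L. K. Saul, \emph{Kernel methods for deep learning}, Advances in Neural Information Processing Systems 22 (2009).

\bibitem{CLM} A. Cloninger, Q. T. Le Gia, H. N. Mhaskar, \emph{Spectral bounds for kernel quadrature}, arXiv:2609.00553.

\bibitem{Dao} T. Dao, C. De Sa, C. R\'e, \emph{Gaussian quadrature for kernel features}, Advances in Neural Information Processing Systems 30 (2017).

\bibitem{diDio} P. J. di Dio, M. Kummer, \emph{The multidimensional truncated moment problem: Carath\'eodory numbers from Hilbert functions}, arXiv:1903.00598.

\bibitem{DJL} J. H. Drew, C. R. Johnson, R. Loewy, \emph{Completely positive matrices associated with $M$-matrices}, Linear Multilinear Algebra 37 (1994).

\bibitem{DKW} K. Dziedziul, S. Kryzhevich, P. Wieczy\'nski, \emph{Mercer kernel machines from a ridge function perspective}, arXiv:2307.11925.

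\bibitem{Kellogg} O. D. Kellogg, \emph{On bounded polynomials in several variables}, Math. Z. 27 (1928).

\bibitem{KLM} V. N. Konovalov, D. Leviatan, V. E. Maiorov, \emph{Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions}, J. Approx. Theory 152 (2008).

\bibitem{LWZ} L. C. Lau, R. Wang, H. Zhou, \emph{Spectral sparsification by deterministic discrepancy walk}, arXiv:2408.06146.

\bibitem{Maiorov} V. E. Maiorov, \emph{On best approximation by ridge functions}, J. Approx. Theory 99 (1999).

\bibitem{MP} V. Maiorov, A. Pinkus, \emph{Lower bounds for approximation by MLP neural networks}, Neurocomputing 25 (1999).

\bibitem{Oskolkov} K. I. Oskolkov, \emph{Ridge approximation, Chebyshev--Fourier analysis and optimal quadrature formulas}, Proc. Steklov Inst. Math. 219 (1997).

\bibitem{Petrushev} P. P. Petrushev, \emph{Approximation by ridge functions and neural networks}, SIAM J. Math. Anal. 30 (1998).

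\bibitem{Rahimi} A. Rahimi, B. Recht, \emph{Random features for large-scale kernel machines}, Advances in Neural Information Processing Systems 20 (2007).

\bibitem{Reis} V. Reis, T. Rothvoss, \emph{Linear size sparsifier and the geometry of the operator norm ball}, Proc. SODA 2020.

\bibitem{SX2} J. W. Siegel, J. Xu, \emph{High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions}, Appl. Comput. Harmon. Anal. 58 (2022).

\bibitem{SX} J. W. Siegel, J. Xu, \emph{Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks}, Found. Comput. Math. 24 (2024).

\bibitem{SS} B. K. Sriperumbudur, Z. Szab\'o, \emph{Optimal rates for random Fourier features}, Advances in Neural Information Processing Systems 28 (2015).

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., Amer. Math. Soc., 1975.

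\bibitem{Tian} J. Tian, \emph{Ridge kernel averaging and uniform approximation}, arXiv:2508.17410.

\end{thebibliography}

\end{document}
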